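# Learning to Route and Schedule LLMs from User Retrials without a Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM service must decide which waiting query to answer and which models answer it, while rejected answers return to the queue as retrials. Existing decaying bounds on queue length regret assume that acceptance follows a logistic or multinomial logit (MNL) model and that a retrial behaves like a first attempt. We remove both assumptions. The departure probability may be any function of the query and its service history that is bounded away from zero, and the learner competes with a class of routing and priority policies. Our algorithm, anytime policy elimination for queues (**APEQ**), has queue length regret $\widetilde{\mathcal O}(\epsilon^{-2}\sqrt{MD/t})$ at every large time $t$. Here $M$ is the number of assortments, $D$ is the dimension of the class, and $\epsilon$ is the unknown traffic slackness. A lower bound matches this rate in all four parameters, up to logarithmic factors. In the MNL model, our result improves the $\widetilde{\mathcal O}(t^{-1/4})$ bound of Bae, Son and Lee (2026) to $\widetilde{\mathcal O}(t^{-1/2})$ for every assortment size, without a covariance condition.

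## 1 Introduction

A service that operates several large language models (LLMs) makes two decisions in each round. It picks a waiting query (scheduling) and the models that respond to it (routing). A poor response is retried, so routing mistakes lengthen the queue. Retrials also provide feedback that does not require asking users for ratings.

Bae, Son and Lee (2026) formalized this problem as contextual queueing bandits with MNL feedback (CQB-MNL). Their algorithm ACQB has queue length regret $\widetilde{\mathcal O}(t^{-1/4})$ and needs neither the horizon nor the traffic slackness. For a single response per round, where the model is logistic, the optimal rate $\widetilde{\mathcal O}(t^{-1/2})$ has since been attained, first with a known horizon (Bae and Lee, 2026a) and then without one (Bae and Lee, 2026b).

These guarantees share two restrictions. First, the choice model must be exactly right, although nothing forces the log-odds of acceptance to be linear in a text embedding. Under misspecification, the queue of ACQB can grow linearly even when one of the policies it can represent is stable (Remark 8). Second, retrials must be memoryless. In practice a failure suggests that the query is hard, and users rephrase or give up. Bae, Son and Lee leave such retrial mechanisms for future work.

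We remove both restrictions by estimating the queue length of each policy directly. Standard agnostic bandit methods do not suffice for this. Queue length is a nonlinear function of the policy, and mixing two good policies query by query can be worse than using either. A candidate policy may also be unstable, and the guarantee must hold at each time rather than on average.

We make the following contributions.

- We formulate contextual queueing bandits with arbitrary, history-dependent retrials. The learner observes only whether a query departs.
- We propose APEQ and prove queue length regret $\widetilde{\mathcal O}(\epsilon^{-2}\sqrt{MD/t})$ against the best policy in any class of dimension $D$. The algorithm is not given $t$, $\epsilon$, or the arrival law.
- We prove a matching lower bound, valid even when the horizon is known.
- For CQB-MNL, we obtain the rate $\widetilde{\mathcal O}(\epsilon^{-2}t^{-1/2})$ for every assortment size, together with cumulative routing regret $\widetilde{\mathcal O}(\sqrt t)$.

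## 2 Problem formulation

There are $N$ LLMs and one queue, which is initially empty. Let $\mathcal C=\{S\subseteq[N]:|S|=K\}$ be the set of assortments and let $M=|\mathcal C|$. Write $Q(t)$ for the queue length at the start of round $t$. If $Q(t)>0$, the agent serves one waiting query $x_t$ with an assortment $S_t$ and observes whether it departs. A new query may then arrive, and it can be served from round $t+1$ on.

Suppose a query with context $x$ has failed with $S_1,\dots,S_{k-1}$ and is now served with $S_k$. Given the history of the system, it departs with an unknown probability $h(x;S_1,\dots,S_k)$. Hidden difficulty, unobserved rephrasing, and giving up after several failures all lead to functions of this form.

A *policy* $\pi=(g_\pi,s_\pi)$ consists of a router $g_\pi:\mathcal X\to\mathcal C$ and a score $s_\pi:\mathcal X\to\mathbb R$. In each round it serves the waiting query $x$ of highest score, oldest first among ties, with the assortment $g_\pi(x)$. Let $Q^\pi(t)$ be its queue length, and let $\tau_\pi$ be the number of attempts that a random query needs under $g_\pi$. For a given class $\Pi$ of policies, the *queue length regret* is
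$$R_t:=\mathbb E[Q(t)]-\inf_{\pi\in\Pi}\mathbb E[Q^\pi(t)].$$

When a context provides features $x_1,\dots,x_N\in\mathbb R^d$, a natural class is $\Pi_{\rm MNL}=\{\pi_\theta:\theta\in\mathbb R^d\}$. The router $g_\theta(x)$ selects the $K$ largest values of $x_j^\top\theta$, with ties broken by index, and $s_\theta(x)=\sum_{j\in g_\theta(x)}\exp(x_j^\top\theta)$. CQB-MNL is the special case
$$h(x;S_1,\dots,S_k)=p(x,S_k),\qquad p(x,S)=\frac{\sum_{j\in S}\exp(x_j^\top\theta^*)}{1+\sum_{j\in S}\exp(x_j^\top\theta^*)},$$
with $\|x_j\|_2,\|\theta^*\|_2\le1$. Its optimal policy is $\pi^*=\pi_{\theta^*}$, with queue length $Q^*(t)$. Its *cumulative regret* is $\mathrm{Regret}_t=\sum_{i\le t}\mathbb E[\max_Sp(x_i,S)-p(x_i,S_i)]$, where $x_i$ is the query served in round $i$ and empty rounds contribute zero.

We work under four assumptions.

**Assumption 1.** In each round, independently of the past, a query arrives with probability $\lambda$, and its context is drawn from $\mathcal D$. Both $\lambda$ and $\mathcal D$ are unknown.

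**Assumption 2.** There is a known $r\in(0,1)$ such that $h\ge r$.

**Assumption 3.** There is a known integer $D\ge1$ such that, for any $n$ contexts $x^1,\dots,x^n$, the vector $\big(g_\pi(x^i),\mathbf 1\{s_\pi(x^i)\in I\}\big)_{i\le n}$ takes at most $(2Mn)^D$ values. Here $\pi$ ranges over $\Pi$, and $I$ ranges over the *upper half-lines* $(z,\infty)$, $[z,\infty)$ and $\mathbb R$.

**Assumption 4.** Let $\epsilon_\pi:=1-\lambda\mathbb E[\tau_\pi]$ be the slackness of $\pi$. Then $\epsilon:=\sup_{\pi\in\Pi}\epsilon_\pi>0$.

Assumption 2 prevents a query from being retried forever. Assumption 3 is a VC-type condition, which a finite class satisfies with $D=1+\lceil\log_2|\Pi|\rceil$. Assumption 4 asks that one policy in the class have load below one, in analogy with the capacity slack of Bae and Lee (2026b). As usual, suprema and selections over $\Pi$ are assumed measurable.

## 3 Algorithm for contextual queueing bandits without a choice model

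APEQ is shown in Algorithm 1. It runs an incumbent policy and interrupts it for experiments, which produce the next incumbent.

**Profiles.** Let $\phi_0(k)=1$, $\phi_1(k)=k-1$ and $\phi_2(k)=k(k-1)/2$. The *profile* of $\pi$ is the triple $\nu^\pi$ of measures on $\mathbb R$ given by
$$\nu^\pi_q(I)=\lambda\,\mathbb E\big[\phi_q(\tau_\pi)\mathbf 1\{s_\pi(x)\in I\}\big],\qquad q=0,1,2.$$
For any triple $\nu$ of finite measures, put $\rho=\nu_0+\nu_1$ and
$$\Phi(\nu)=\nu_0(\mathbb R)+\int\frac{\nu_1(dz)}{1-\rho(z,\infty)}+\int\frac{\nu_2[z,\infty)\;\nu_0(dz)}{(1-\rho(z,\infty))(1-\rho[z,\infty))},\tag{1}$$
with $\Phi(\nu)=\infty$ if $\rho(\mathbb R)\ge1$. By Lemma 10, $\Phi(\nu^\pi)$ is the stationary mean queue length of $\pi$.

**Schedule.** Epoch $m=1,2,\dots$ uses the parameters
$$\gamma=4^{-m},\quad n=\frac{MD}{\gamma^2},\quad b=\frac D\gamma,\quad a_j=2^{-m-j},\quad L=\log n,\quad H=\lceil L/r\rceil,\quad\Lambda=1200H^2L.$$
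The epoch consists of windows $j=0,\dots,m$, each of $4n$ rounds. Window $j$ contains experiment $j$, which starts after an independent delay drawn uniformly from $\{0,\dots,n-1\}$.

A *session* is an experiment or a maximal stretch of rounds outside experiments. The *own queue* of a session holds the waiting queries that arrived during it. Older queries are served, oldest first, only when the own queue is empty. Every query keeps the assortment it was given on arrival. A *cycle* of a queue starts in a round that begins with the queue empty and ends just before the next such round.

**Experiment 0.** This experiment lasts $3n$ rounds. Each arrival independently becomes a *probe* with probability $\gamma$. Probes receive a uniformly random assortment and top priority, oldest first. All other queries follow the incumbent.

For a query with context $x$, assortment $S$ and $\tau$ attempts, let
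$$f_{\pi,q,I}(x,S,\tau)=\phi_q(\min\{\tau,H\})\,\mathbf 1\{S=g_\pi(x),\ s_\pi(x)\in I\}.$$
Summing over the probes that arrive in the first $n$ rounds, set
$$\widehat\nu^{\pi,0}_q(I)=\frac M{\gamma n}\sum f_{\pi,q,I}(x,S,\tau).\tag{2}$$
Also let $\widehat{\mathbb E}[F]=\frac1n\sum F(x)$, where the sum is over all arrivals in these $n$ rounds.

**Experiment $j\ge1$.** Let $k=M/a_j$. From the surviving set $\Pi_j$, choose for $i=1,\dots,k$
$$\pi_i\in\arg\max_{\pi\in\Pi_j}\widehat{\mathbb E}\Big[\frac1{1+c_{i-1}(x,g_\pi(x))}\Big],\qquad c_i(x,S):=|\{l\le i:g_{\pi_l}(x)=S\}|.\tag{3}$$
The experiment has $k$ slots of $3b$ rounds, so its length is $3n\gamma/a_j\le3n$. A cycle of the own queue that starts in slot $i$ is routed and scheduled by $\pi_i$. Summing over the queries that arrive in the middle thirds of the slots, set
$$\widehat\nu^{\pi,j}_q(I)=\frac1b\sum\frac{f_{\pi,q,I}(x,S,\tau)}{1+c_k(x,S)}.\tag{4}$$
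Queries still waiting when their experiment ends are left out of (2) and (4).

**Elimination.** Let $\widehat\epsilon_\pi=1-\widehat\nu^{\pi,0}_0(\mathbb R)-\widehat\nu^{\pi,0}_1(\mathbb R)$ and $\widehat\epsilon=\max_{\pi\in\Pi}\widehat\epsilon_\pi$. If $\widehat\epsilon\le0$, every set $\Pi_j$ of the epoch is $\Pi$. Otherwise $\Pi_0=\{\pi\in\Pi:\widehat\epsilon_\pi\ge r^2\widehat\epsilon/4\}$ and
$$\Pi_{j+1}=\Big\{\pi\in\Pi_j:\ \Phi(\widehat\nu^{\pi,j})\le\inf_{\pi'\in\Pi_j}\Phi(\widehat\nu^{\pi',j})+3\Delta_j\Big\},\qquad\Delta_j=\frac{1100\Lambda a_j}{r^6\widehat\epsilon^{\,2}}.\tag{5}$$

> **Algorithm 1 (APEQ).** Start with any incumbent in $\Pi$, and follow the current incumbent outside experiments. For $m=1,2,\dots$:
>
> 1. In window $0$, run experiment $0$ after its delay. Compute (2), $\Pi_0$ and $\Pi_1$.
> 2. For $j=1,\dots,m$, build the list (3), run experiment $j$ after its delay in window $j$, and compute (4) and $\Pi_{j+1}$.
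> 3. As soon as experiment $m$ ends, make any member of $\Pi_{m+1}$ the incumbent.

We now state the main results. Appendix B outlines the argument, and Appendix C gives the proofs.

**Theorem 5.** *Under Assumptions 1–4, there is a constant $C$, depending only on $r$ and polynomial in $1/r$, such that APEQ satisfies*
$$R_t\le\frac{C\log^{7/2}t}{\epsilon^2}\sqrt{\frac{MD}t}$$
*for every $t\ge3$ with $t\ge CMD\epsilon^{-5}\log^{13}t$.*

**Theorem 6.** *There are absolute constants $c,\bar\epsilon>0$ with the following property. Let $M\ge2$, $D\ge1$, $0<\epsilon\le\bar\epsilon$ and $t\ge MD\epsilon^{-4}$. For every algorithm, even one that knows $t$, some instance satisfying Assumptions 1–4 with $r=1/4$ has*
$$R_t\ge\frac c{\epsilon^2}\sqrt{\frac{MD}t}.$$
*For $K=1$ and $d\ge2$, the same bound holds for the class $\Pi_{\rm MNL}$, with $\lfloor d/2\rfloor$ in place of $D$.*

**Corollary 7.** *The class $\Pi_{\rm MNL}$ satisfies Assumption 3 with $D=\mathcal O(d)$ if $K=1$, and with $D=\mathcal O(d^2K^2)$ in general. In CQB-MNL, Assumption 2 holds with $r=1/4$. If $\max_Sp(x,S)\ge\lambda+\epsilon_0$ for all $x$, then $\epsilon\ge\epsilon_0$. Under Assumptions 1 and 4, APEQ run on $\Pi_{\rm MNL}$ in this model satisfies*
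$$\mathbb E[Q(t)-Q^*(t)]=\widetilde{\mathcal O}\big(\epsilon^{-2}\sqrt{MD/t}\big),\qquad\mathrm{Regret}_t=\widetilde{\mathcal O}\big(\epsilon^{-2}\sqrt{MDt}+MD\epsilon^{-5}\big).$$
*The first bound holds for $t$ as in Theorem 5, and the second for all $t$.*

**Comparison with previous works.** The table lists the anytime bounds. It omits logarithms and treats $\lambda$ and the norm bounds as constants. The quantity $\sigma_0^2$ is a lower bound on the eigenvalues of the feature covariance.

| Algorithm | User behavior | Assortment size | Queue length regret |
|---|---|---|---|
| ACQB (Bae, Son and Lee, 2026) | MNL, $\sigma_0>0$ | any | $d^5\sigma_0^{-9}\epsilon_0^{-5}\,t^{-1/4}$ |
| WISE (Bae and Lee, 2026b) | logistic | $K=1$ | $d\,\epsilon^{-9/2}\,t^{-1/2}$ |
| APEQ on $\Pi_{\rm MNL}$ | any $h\ge r$ | $K=1$ | $\sqrt{Nd}\,\epsilon^{-2}\,t^{-1/2}$ |
| APEQ on $\Pi_{\rm MNL}$ | any $h\ge r$ | any | $dK\sqrt M\,\epsilon^{-2}\,t^{-1/2}$ |

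The earlier bounds do not apply once the choice model fails. Within the model, ours improves the exponent of $t$ for $K\ge2$. For $K=1$, it improves on WISE whenever $N\le d\epsilon^{-5}$. This includes disjoint parameterization, in which each LLM has its own parameter block and so $d\ge N$. The factor $\epsilon^{-2}$ also matches the lower bound of Bae and Lee (2026b) for the logistic model.

The generality has three costs. The factor $\sqrt M$ is absent from the model-based bounds, though Theorem 6 shows that it is necessary here. Our cumulative regret depends on $\epsilon$, whereas the $\widetilde{\mathcal O}(d^{3/2}\sqrt t)$ bound of ACQB does not. Finally, APEQ optimizes over $\Pi$, and we do not claim that this is computationally efficient for large classes.

**Remark 8.** Misspecification can destabilize ACQB. Take $d=K=1$, $\lambda=0.75$, one context, and two LLMs with features $1$ and $1/2$ and acceptance probabilities $0.6$ and $0.9$. The policy $\pi_{-1}$ uses the second LLM and is stable. However, the logistic log-likelihood is concave, and each service adds at least $0.05$ in expectation to its derivative at $\theta=0.2$. The estimate of ACQB therefore stays above $0.2$ eventually, while its sampling variance and exploration rate tend to zero. It uses the second LLM in $o(t)$ rounds, so $\mathbb E[Q(t)]\ge(0.15-o(1))t$.

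## 4 Algorithmic extensions

### 4.1 Escalation after a retrial

A service may try a small model first and a larger one after a retrial. Call a sequence of assortments, one for each attempt, a *plan*. The proof of Theorem 5 uses a route only through the law of the number of attempts it requires. The theorem therefore holds for routers that choose from any finite set of plans, with $M$ equal to the number of plans.

### 4.2 Nonlinear acceptance models

Suppose retrials are memoryless, with an arbitrary acceptance probability $p(x,S)\ge r$. By Lemma 14, the policy with router $\arg\max_Sp(x,S)$ and score $\max_Sp(x,S)$ is optimal among all algorithms. If $\Pi$ contains this policy, up to a strictly increasing change of score, Theorem 5 bounds the regret against the unrestricted optimum. The function $p$ itself need not belong to any known class.

## 5 Conclusion

We showed that the $t^{-1/2}$ rate of queue length regret requires neither a choice model nor memoryless retrials. For small $\epsilon$ and large $t$, the minimax regret against a policy class is $\widetilde\Theta(\epsilon^{-2}\sqrt{MD/t})$, and an anytime algorithm attains it. An oracle-efficient algorithm remains open, as does the case where acceptance depends on how long the user has waited.

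## A Related work

**Queueing bandits.** Krishnasamy et al. (2016) introduced queue length regret, and Bae, Kang and Lee (2026) extended it to jobs with individual contexts. Our probes follow the arrival-triggered exploration of ACQB. Our random delays are related to the random epoch shift of WISE, which makes a recent reset unlikely. We also use them to spread the cost of each experiment over its window.

**Agnostic contextual bandits.** Eliminating policies while covering the actions of all survivors is due to Dudík et al. (2011). The counts in (3) and their harmonic potential follow Xu and Zeevi (2020). The extra $1$ in the denominator of (4) is implicit exploration (Kocák et al., 2014). Liu et al. (2024) use elimination to obtain per-round guarantees. The objectives in these works are linear under mixtures of policies.

**Priority queues.** Equation (1) is a discrete-time form of the classical preemptive priority formula (Kleinrock, 1976). Argon and Ziya (2009) and Lee et al. (2024) study priorities based on imperfect predictions. The optimality part of Lemma 14 is the $c\mu$ rule (Buyukkoc et al., 1985), and our proof uses a version of the work-integral identity of Scully et al. (2020).

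## B Regret analysis

We sketch the proof of Theorem 5.

**From profiles to queue length.** An error of $\delta$ in a profile, uniform over half-lines, changes $\Phi$ by $\mathcal O(\delta/\epsilon^2)$. This needs no margin or continuity condition on the scores. It therefore suffices to estimate averages over single queries, which importance weighting can do.

**Switching only between cycles.** For a constant score, (1) equals $\rho+\lambda\nu_2/(1-\rho)$, where $\rho$ and $\nu_2$ denote total masses. The sublevel sets of this function are not convex, so drawing a new policy for each query is unsafe. When the policy changes only between cycles, the long-run queue length is instead a weighted average of those of the policies used.

**Restarts and random timing.** Each epoch starts again from $\Pi$, so an early mistake does not persist. Experiment $j\ge1$ uses policies whose excess queue length is $\widetilde{\mathcal O}(a_j/\epsilon^2)$, but it covers a given round with probability at most $3\gamma/a_j$. Its expected cost in that round is $\widetilde{\mathcal O}(\gamma/\epsilon^2)$, and $\gamma=\widetilde{\mathcal O}(\sqrt{MD/t})$.

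## C Formal regret analysis

Sections C.1–C.3 state the lemmas we need. Sections C.4, C.5 and C.6 prove Theorem 5, Theorem 6 and Corollary 7. Throughout, $C$ denotes a constant that depends only on $r$, is polynomial in $1/r$, and may change from line to line.

### C.1 Cycles and workload drift

Under APEQ and under any fixed policy, a query never changes its assortment. We may thus draw its number of attempts for every assortment on arrival, and hide these numbers from the agent. The *past* includes the hidden numbers of earlier queries.

Let $Y_u$ be the number of attempts needed by the arrival of round $u$, with $Y_u=0$ if there is none. Let $V(u)$ be the total number of attempts still needed at the start of round $u$. A queue that is served whenever it is nonempty obeys
$$V(u+1)=(V(u)-1)^++Y_u.\tag{6}$$
By Assumption 2, $\mathbb P(Y_u>k\mid\text{past})\le(1-r)^k$. Given the observed history, each waiting query needs at most $1/r$ further attempts on average. Hence
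$$r\,\mathbb E[V(u)]\le\mathbb E[Q(u)]\le\mathbb E[V(u)].\tag{7}$$
Let $\ell(u)$ be the length of the cycle containing round $u$. Note that $Q(u)\le V(u)\le\ell(u)$.

**Lemma 9.** *Let $\sigma\in(0,1]$, $\eta=r^2\sigma/50$ and $\zeta=\eta\sigma/2$. In every round, $\mathbb E[e^{\eta Y_u}\mid\mathrm{past}]\le e^{2\eta/r}$. If $\mathbb E[Y_u\mid\mathrm{past}]\le1-\sigma$ for all $u\ge s$, then*
$$\mathbb P\big(V(s+1),\dots,V(s+w)>0\mid\text{past at }s\big)\le e^{\eta V(s)-\zeta w}.$$
*If this bound on the mean holds in all rounds, and the queue starts empty or is stationary, then $\mathbb P(\ell(u)=w)\le we^{-\zeta(w-1)}$.*

### C.2 Queue length of a fixed policy

If $\epsilon_\pi>0$, the cycles of $\pi$ are i.i.d. with exponential tails, so the queue has a stationary version. Let $J(\pi)$ be its mean length. By the renewal-reward theorem, a cycle satisfies
$$\mathbb E\Big[\sum_{u\in\text{cycle}}\big(Q^\pi(u)-J(\pi)\big)\Big]=0.\tag{8}$$
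Set $J(\pi)=\infty$ if $\epsilon_\pi\le0$. Let $J^*=\inf_{\pi\in\Pi}J(\pi)$ and $\xi=(1-\lambda)/\epsilon$. Since $\tau_\pi\ge1$, we have $\xi\ge1$.

**Lemma 10.** *Let $\epsilon_\pi\ge\sigma>0$, and let $\zeta$ be as in Lemma 9.*

*(a) $J(\pi)=\Phi(\nu^\pi)$, and each measure $\nu^\pi_q$ has mass at most $r^{-2}$.*

*(b) $r\big((1-\lambda)/\epsilon_\pi-1\big)\le J(\pi)\le(1-\lambda)/(r\epsilon_\pi)$.*

*(c) $0\le J(\pi)-\mathbb E[Q^\pi(t)]\le\sum_{w>t}w^2e^{-\zeta(w-1)}$.*

*(d) $J^*\le\xi/r$. If $J(\pi)\le J^*+1$, then $\epsilon_\pi\ge r^2\epsilon/3$.*

Write $\|\nu-\nu'\|=\max_q\sup_I|\nu_q(I)-\nu'_q(I)|$, where $I$ ranges over upper half-lines.

**Lemma 11.** *Let $\nu,\nu'$ be triples of finite measures with $\rho(\mathbb R)\le1-\sigma$, $\nu_2(\mathbb R)\le r^{-2}$ and $\|\nu-\nu'\|\le\delta\le\sigma/4$. Then*
$$|\Phi(\nu')-\Phi(\nu)|\le\frac{41\delta}{r^2\sigma^2}.$$

### C.3 Guarantee for one epoch

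Call an epoch *mature* if $\Lambda a_0\le r^2\epsilon/100$. From here through Section C.4, and in Appendix E, fix $\sigma=r^3\epsilon/10$, so that $\zeta=r^8\epsilon^2/10^4$. Since $\gamma=a_0^2$, $b\ge1/\gamma$ and $\Lambda\ge1200L^3/r^2$, a mature epoch satisfies
$$\gamma\le r^4\epsilon^2/10^4,\qquad\zeta b\ge8L.\tag{9}$$

**Lemma 12.** *In a mature epoch, given any earlier history, the following holds with probability at least $1-n^{-5}$. We have $\|\widehat\nu^{\pi,0}-\nu^\pi\|\le\Lambda a_0$ for all $\pi\in\Pi$, and $\|\widehat\nu^{\pi,j}-\nu^\pi\|\le\Lambda a_j$ for all $1\le j\le m$ and $\pi\in\Pi_j$.*

**Proposition 13.** *On the event of Lemma 12, for all $1\le j\le m+1$ and $\pi\in\Pi_j$,*
$$\epsilon_\pi\ge\frac{r^2\epsilon}5,\qquad J(\pi)\le J^*+\frac{7000\Lambda a_{j-1}}{r^6\epsilon^2}.\tag{10}$$

Neither statement requires a stable incumbent or a small backlog at the start of the epoch.

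### C.4 Queue length regret analysis

*Proof of Theorem 5.* Let $t$ lie in window $j$ of epoch $m$. The symbols $n,\gamma,\Lambda$ refer to this epoch. Summing the epoch lengths gives $n/2\le t\le5(m+1)n$, so
$$\gamma\le C\sqrt{MD\log t/t},\qquad\Lambda\le C\log^3t.\tag{11}$$
Let $t_0=\lfloor r\sigma t/16\rfloor$, and let $m_0$ be the epoch before the one containing $t_0$. Each epoch from $m_0$ to $m$ has size parameter at least $\epsilon t/(C\log t)$. Recall that $a_0^4=MD/n$. If the constant in the condition on $t$ is large enough, all these epochs are therefore mature and have size parameter at least $\sqrt t$.

Put $\omega=\lceil20\zeta^{-1}\log t\rceil$. The same condition gives $\zeta\ge1/t$, $\omega\le n/16$, and
$$\sum_{w>\omega}w^3e^{-\zeta(w-1)}\le t^{-2}.\tag{12}$$

**Step 1: Reduction to good policies.** Consider a modified algorithm, used only in the analysis. Starting with the incumbent chosen in epoch $m_0$, it checks each incumbent and each list member against the corresponding bound (10). A policy that fails is replaced by a fixed $\pi^\circ$ with $J(\pi^\circ)\le J^*+\gamma$, which satisfies (10) by Lemma 10(d).

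By Proposition 13, the two algorithms agree through round $t$ except with probability $2t^{-5/2}\le t^{-2}$. Since $Q(t)\le t$, their mean queue lengths differ by at most $1/t$. We analyze the modified algorithm.

Experiment 0 runs a fixed policy on contexts enlarged by the probe indicator and the random assortment. To represent it, apply $\arctan$ to the scores of the incumbent and give probes the score $2$. Its profile is then within $\gamma/r^2$ of the incumbent's, and its load is larger by at most $\gamma/r$. By (9), (10) and Lemma 11, the following hold with $\beta=C\Lambda/\epsilon^2$.

- Every policy that routes an arrival from round $t_0$ on has slackness at least $\sigma$.
- The incumbents used in epoch $m$, and the policy of its experiment 0, have $J\le J^*+\beta\gamma$.
- The policies of its experiment $j\ge1$ have $J\le J^*+\beta a_j$.

Write $Q(t)=Q^{\rm own}(t)+Q^{\rm old}(t)$, where $Q^{\rm own}$ is the own queue of the current session.

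**Step 2: The own queue.** Condition on the history up to the end of the experiment in the previous window. This fixes the policies of experiment $j$, and its delay is still uniform.

Suppose the delay places $t$ outside the experiment. The own queue then belongs to an incumbent started from empty. Conditioning on the history at the start of that session, Lemma 10(c) bounds its mean by $J^*+\beta\gamma$.

Next, let $Q^{\rm ex}(u)$ be the own queue in the $u$-th round of the experiment, continued indefinitely with its last policy. The law of this process does not depend on the delay. As the delay ranges over the values that place $t$ inside the experiment, the position of $t$ ranges over an interval $\mathcal I=[u_1,u_2]$, possibly empty. Thus
$$\mathbb E[Q^{\rm own}(t)]\le\Big(1-\frac{|\mathcal I|}n\Big)(J^*+\beta\gamma)+\frac1n\sum_{u\in\mathcal I}\mathbb E[Q^{\rm ex}(u)].\tag{13}$$

Let $\bar J=J^*+\beta\gamma$ if $j=0$, and $\bar J=J^*+\beta a_j$ otherwise. Maturity gives $\bar J\le C/\epsilon$. The length of the experiment gives $|\mathcal I|(\bar J-J^*)\le3n\beta\gamma$.

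Let $X_s$ be the sum of $Q^{\rm ex}(u)-\bar J$ over the cycle starting at $s$, or zero if no cycle starts there. Each cycle uses one policy, whose value of $J$ is at most $\bar J$. Hence $\mathbb E[X_s]\le0$ by (8). Accounting for the cycles that cross the ends of $\mathcal I$,
$$\sum_{u\in\mathcal I}\big(Q^{\rm ex}(u)-\bar J\big)\le\sum_{s\in\mathcal I}X_s+\ell(u_1)^2+\bar J\,\ell(u_2).$$
By Lemma 9 and (12), the last two terms have mean at most $C\omega^2$. Substituting in (13),
$$\mathbb E[Q^{\rm own}(t)]\le J^*+4\beta\gamma+C\omega^2/n.\tag{14}$$

**Step 3: Older queries.** The whole queue obeys (6), and the mean condition of Lemma 9 holds from round $t_0$ on. The first part of that lemma gives $\mathbb E[e^{\eta V(t_0)}]\le e^{2\eta t_0/r}\le e^{\zeta t/4}$. Splitting according to the last empty round after $t_0$, if there is one,
$$\mathbb P\big(\text{no empty round in }[t-\omega,t]\big)\le e^{\zeta t/4-\zeta(t-t_0)}+\sum_{w>\omega}e^{-\zeta w}\le2t^{-2}.$$

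If an empty round exists in this interval, then $Q^{\rm old}(t)\le\omega$. Moreover, $Q^{\rm old}(t)=0$ unless a session starts in $(t-\omega,t]$. This interval meets at most two windows. Each window contains two session starts, and each start is uniform over at least $n/16$ rounds. Therefore
$$\mathbb E[Q^{\rm old}(t)]\le64\omega^2/n+2/t.\tag{15}$$

**Step 4: The benchmark.** We claim that $\mathbb E[Q^\pi(t)]\ge J^*-t^{-2}$ for every $\pi\in\Pi$. If $\epsilon_\pi\ge\sigma$, this follows from Lemma 10(c) and (12).

Otherwise, replace the number of attempts of each query by $1$ with a fixed probability, independently across queries. Since $1-\lambda\ge\epsilon>\sigma$, this probability can be chosen to make the slackness exactly $\sigma$. The new system satisfies Assumption 2, and by (6) its workload is no larger than the original one. Let $Q'$ be its queue length. By (7) and Lemma 10(b)–(d),
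$$\mathbb E[Q^\pi(t)]\ge r\,\mathbb E[Q'(t)]\ge r^2\Big(\frac{1-\lambda}\sigma-1\Big)-1\ge\frac{10\xi}r-2\ge J^*.$$

**Completing the proof.** Combining the four steps gives $R_t\le4\beta\gamma+C\omega^2/n+4/t$. Since $1/n\le\gamma^2$ and $\gamma\le\epsilon^2$, we have $\omega^2/n\le C\gamma\epsilon^{-2}\log^2t$. The theorem follows from (11). ∎

### C.5 Lower bound analysis

The testing step follows Auer et al. (2002). The observation that a service error persists for about $\epsilon^{-2}$ rounds also underlies the lower bound of Bae and Lee (2026b).

*Proof of Theorem 6.* Let contexts be uniform on $[D]$, and let $\Pi$ contain every router, with a constant score. Assumption 3 holds because $2M^D\le(2Mn)^D$. Set
$$\lambda=\frac{1-\epsilon}2,\qquad\Delta=\frac1{16}\sqrt{\frac{MD}t},\qquad w=\lfloor10^{-6}\epsilon^{-2}\rfloor,\qquad s=t-w.$$
Then $\Delta w\le1$. Draw a router $g^*$ uniformly at random. A query $x$ departs with probability $1/2$ when served with $g^*(x)$, and with probability $(1-\Delta)/2$ otherwise. The best slackness is $\epsilon$. Let $Q^*$ be the queue length under $g^*$. We bound $\mathbb E[Q(t)-Q^*(t)]$ from below, averaged over $g^*$. All $o(1)$ terms are as $\epsilon\to0$, uniformly in $M,D,t$.

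**Step 1: Few routes are known.** Let $p_x$ be the largest posterior probability of a value of $g^*(x)$, given the learner's random seed and its observations before round $s$. Call $x$ *known* if $p_x>3/4$.

Let $P_S$ be the law of the seed and observations given $g^*(x)=S$. Let $P_0$ be their law when every assortment has departure probability $(1-\Delta)/2$ at $x$. Under $P_0$, context $x$ is served at most $4\lambda t/D\le2t/D$ times in expectation. The relevant Bernoulli divergence is at most $\Delta^2$. By the chain rule, applied given the other coordinates of $g^*$, and by convexity,
$$\sum_S\mathrm{KL}(P_0\|P_S)\le2\Delta^2t/D.$$
The quantity $\mathbb E[p_x]$ is the success probability of the best guess of $g^*(x)$. Pinsker's inequality therefore gives
$$\mathbb E[p_x]-\frac1M\le\frac1M\sum_S\mathrm{TV}(P_0,P_S)\le\Delta\sqrt{\frac t{MD}}=\frac1{16}.$$
Since $p_x\ge1/M$ and $M\ge2$, Markov's inequality shows that $x$ is known with probability at most $1/4$.

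**Step 2: Coupling.** Use common arrivals and independent coins $B_u\sim\mathrm{Bern}(1/2)$ and $W_u\sim\mathrm{Bern}(\Delta)$. The queue $Q^*$ has a departure when it is nonempty and $B_u=1$. The learner's query departs when $B_u=1$ and either its assortment is correct or $W_u=0$. By induction, $Q\ge Q^*$.

Let $\mathcal E$ be the event that $Q^*(u)>0$ for all $s\le u<t$. On $\mathcal E$, the gap $Q-Q^*$ never decreases in these rounds. It increases whenever $B_u=1$ and the learner has no departure.

The stationary version $\widetilde Q$ of the birth–death chain $Q^*$ satisfies
$$\mathbb P(\widetilde Q\ge k)=(1-\epsilon)\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{k-1}\quad(k\ge1),\qquad\mathbb E[\widetilde Q]\le\frac1{2\epsilon}.$$
Since $s\ge\epsilon^{-4}/2$, the coupling in the proof of Lemma 10(c) gives
$$\mathbb P(Q^*(s)\le0.01/\epsilon)\le0.02+o(1),\qquad\mathbb P(Q^*(s)>w/20)=o(1).$$
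While $Q^*$ is positive, it moves as a random walk with drift $-\epsilon/2$ and step variance at most $1/2$. By Kolmogorov's inequality, this walk deviates from its mean by $0.005/\epsilon$ within $w$ steps with probability at most $0.02$. As $w\epsilon/2<0.005/\epsilon$, we get $\mathbb P(\mathcal E^c)\le0.04+o(1)$.

**Step 3: Counting mistakes.** Define a *shadow run* by setting $W_u=0$ for all $u\ge s$. Let $\mathcal G$ be generated by the seed, the observations before round $s$, and the arrivals and coins $B_u$ from round $s$ on. The shadow run is $\mathcal G$-measurable, and the posterior of $g^*$ given $\mathcal G$ is that of Step 1.

Let $Z$ count the rounds $u\in[s,t)$ with $B_u=1$ in which the shadow run idles or uses a wrong assortment. The real run follows the shadow run until the first counted round with $W_u=1$, and it has no departure in that round. Given everything except $(W_u)_{u\ge s}$, such a round exists with probability $1-(1-\Delta)^Z\ge\Delta Z/2$.

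Put $X=Z$ if $Q(s)=Q^*(s)$, and $X=w$ otherwise. In the second case the gap is already at least $1\ge\Delta w$. Hence
$$\mathbb E[Q(t)-Q^*(t)]\ge\frac\Delta2\mathbb E[X\mathbf 1_{\mathcal E}]\ge\frac\Delta2\big(\mathbb E[X]-w\,\mathbb P(\mathcal E^c)\big).\tag{16}$$

Let $Z_B=\sum_{s\le u<t}B_u$, and let $Z_0$ count the arrivals with known contexts in these rounds. Then $\mathbb E[Z_B]=w/2$ and $\mathbb E[Z_0]\le w/8$. In the shadow run, each round with $B_u=1$ is idle or removes a query. At most $Q(s)+Z_0$ of these rounds remove a query with a known context. Each of the others is counted with conditional probability at least $1/4$, so
$$\mathbb E[Z\mid\mathcal G]\ge(Z_B-Q(s)-Z_0)/4.$$
On the event $\{Q(s)\le w/20\}\in\mathcal G$, use this bound and $X\ge Z$. On its complement, $X=w$ unless $Q^*(s)>w/20$. Together these give
$$\mathbb E[X]\ge\frac w4\Big(\frac12-\frac1{20}-\frac18\Big)-o(w)\ge(0.08-o(1))w.$$
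By (16), the average regret is at least $\Delta w/60$ for small $\epsilon$. Some $g^*$ attains this value, which proves the first claim.

For $K=1$ and $D=\lfloor d/2\rfloor$, give LLM $j$ at context $x$ the feature $e_x\otimes(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$, padded with a zero if $d$ is odd. Then $\Pi_{\rm MNL}$ contains every router with a constant score, and the same argument applies. ∎

### C.6 The MNL class and cumulative regret analysis

**Lemma 14.** *Suppose $h(x;S_1,\dots,S_k)=p(x,S_k)$, and let $p^*(x)=\max_Sp(x,S)$. Let $Q^*$ be the queue length of a rule that always serves a pair maximizing $p$, with any tie-breaking. Every algorithm satisfies*
$$\mathbb E[Q(t+1)-Q^*(t+1)]\ge r\,\mathbb E[p^*(x_t)-p(x_t,S_t)]\ge0.$$

**Lemma 15.** *The class $\Pi_{\rm MNL}$ satisfies Assumption 3 with $D=3d+1$ if $K=1$, and with $D=\mathcal O(d^2K^2)$ in general.*

*Proof of Corollary 7.* Lemma 15 gives the value of $D$. In CQB-MNL, $p\ge1/(1+e)>1/4$. If $p^*\ge\lambda+\epsilon_0$, then $\epsilon\ge1-\lambda/(\lambda+\epsilon_0)\ge\epsilon_0$.

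Since $\pi^*\in\Pi_{\rm MNL}$, Lemma 14 shows that $R_t=\mathbb E[Q(t)-Q^*(t)]$, so Theorem 5 gives the first bound. Lemma 14 also gives $\mathrm{Regret}_t\le\sum_{i\le t}\min\{1,4R_{i+1}\}$. Theorem 5 applies to all but $\widetilde{\mathcal O}(MD\epsilon^{-5})$ of these terms, and summing gives the second bound. ∎

## D Deferred proofs for Sections C.1 and C.2

### D.1 Proof of Lemma 9

Given the past, $Y_u$ is stochastically dominated by $1+Z/r$, where $Z$ is standard exponential. Hence
$$\mathbb E[Y_u^2e^{rY_u/2}\mid\text{past}]\le\frac{\sqrt e}{r^2}\int_0^\infty(1+z)^2e^{-z/2}dz\le\frac{50}{r^2}.$$
Using $e^y\le1+y+y^2e^y/2$ for $y\ge0$, and $\eta\le r/2$, we obtain
$$\mathbb E[e^{\eta Y_u}\mid\text{past}]\le1+\eta\,\mathbb E[Y_u\mid\text{past}]+\eta\sigma/2.$$
The conditional mean is always at most $1/r$, which proves the first claim. When it is at most $1-\sigma$, we get $\mathbb E[e^{\eta(Y_u-1)}\mid\text{past}]\le e^{-\zeta}$.

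If $V(s+1),\dots,V(s+w)$ are positive, then (6) implies $\sum_{u=s}^{s+w-1}(Y_u-1)\ge-V(s)$. Markov's inequality gives the second claim. A cycle of length $w$ containing a given round has at most $w$ possible starting rounds, which gives the third. ∎

### D.2 Proof of Lemma 10

**(a)** Fix $z$. Queries of score at least $z$ have priority over all others, so their workload $V$ and arriving work $Y$ obey (6). In stationarity, let $U=(V-1)^+$. Then $V$ has the law of $U+Y$, with $U$ and $Y$ independent, and all moments are finite by Lemma 9.

First moments give $\mathbb P(V>0)=\mathbb E[Y]$. Second moments, with $U^2=V^2-2V+\mathbf 1\{V>0\}$, give
$$\mathbb E[U]=\frac{\mathbb E[Y(Y-1)]}{2(1-\mathbb E[Y])}=\frac{\nu_2[z,\infty)}{1-\rho[z,\infty)}.\tag{17}$$

Consider a query that arrives in round $0$, has score $z$, and needs $\tau$ attempts. In round $1$ it has work $U$ ahead of it. Let $Y_i^>$ be the work of score above $z$ that arrives in round $i$. The query departs in the first round $T\ge1$ with
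$$T=U+\tau+\sum_{i=1}^{T-1}Y_i^>.\tag{18}$$
Wald's identity gives $\mathbb E[T-1\mid z,\tau]=(\mathbb E[U]+\tau-1)/(1-\rho(z,\infty))$. The query is counted in $T$ rounds, so $J(\pi)=\lambda\mathbb E[T]$ by Little's law. Substituting (17) yields (1).

Assumption 2 gives $\mathbb E[\phi_2(\tau)]=\sum_{k\ge1}\mathbb E[(\tau-k)^+]\le\sum_{k\ge1}\mathbb P(\tau>k)/r$. Therefore
$$\nu_1(\mathbb R)\le\nu_2(\mathbb R)\le\nu_1(\mathbb R)/r\le r^{-2}.\tag{19}$$

**(b)** Applying (17) to all queries gives $\mathbb E[V]=1-\epsilon_\pi+\nu_2(\mathbb R)/\epsilon_\pi$. Also $\nu_1(\mathbb R)=1-\lambda-\epsilon_\pi$. The claim follows from (19) and (7).

**(c)** Give the stationary queue and the initially empty queue the same arrivals from round $1$ on. By (6), for each $z$, the workload of score at least $z$ is no larger in the initially empty queue. By (18), each query departs from it no later. This gives the lower bound.

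If the stationary queue is empty in some round of $[1,t]$, the two queues agree from then on. Otherwise the stationary queue has $\ell(t)>t$, and the two lengths differ by at most $\ell(t)$. Lemma 9 gives the upper bound.

**(d)** Applying (b) to policies with $\epsilon_\pi\to\epsilon$ gives $J^*\le\xi/r$. If $J(\pi)\le J^*+1$, then (b) gives $(1-\lambda)/\epsilon_\pi\le\xi/r^2+1/r+1\le3\xi/r^2$. ∎

### D.3 Proof of Lemma 11

Define
$$f(z)=\frac1{1-\rho(z,\infty)},\qquad\psi(z)=\frac{f(z)}{1-\rho[z,\infty)},\qquad F(z)=\nu_2[z,\infty)\,\psi(z).$$
Let $f',\psi',F'$ be the same functions for $\nu'$. Then $\Phi(\nu)=\nu_0(\mathbb R)+\int f\,d\nu_1+\int F\,d\nu_0$.

The number $\psi(z)$ is the average of $(1-u)^{-2}$ over $u\in[\rho(z,\infty),\rho[z,\infty)]$. If $z$ is drawn proportionally to $\rho$, a uniform point of this interval is uniform on $[0,\rho(\mathbb R)]$. Hence, with or without atoms,
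$$\int\psi\,d\nu_0\le\int\psi\,d\rho=\int_0^{\rho(\mathbb R)}\frac{du}{(1-u)^2}\le\frac1\sigma.\tag{20}$$

We first change the integrands. For each upper half-line $I$, we have $1-\rho'(I)\ge\sigma/2$, and the ratio $(1-\rho(I))/(1-\rho'(I))$ is within $4\delta/\sigma\le1$ of one. Thus
$$|f'-f|\le\frac{4\delta}{\sigma^2},\qquad|\psi'-\psi|\le\frac{12\delta}\sigma\psi,\qquad|F'-F|\le\frac{4\delta}{\sigma^2}+\frac{12\delta}{r^2\sigma}\psi.$$
Both $\nu_0$ and $\nu_1$ have mass at most one. With (20), this gives
$$\int|f'-f|\,d\nu_1+\int|F'-F|\,d\nu_0\le\frac{20\delta}{r^2\sigma^2}.$$

We next change the measures. The functions $f'$ and $F'$ are nonnegative and nonincreasing, and they are bounded by $2/\sigma$ and $8/(r\sigma)^2$. Their superlevel sets are lower half-lines, on which $\nu_q$ and $\nu'_q$ differ by at most $2\delta$. Integrating over levels,
$$\Big|\int f'\,d(\nu'_1-\nu_1)\Big|+\Big|\int F'\,d(\nu'_0-\nu_0)\Big|\le\frac{20\delta}{r^2\sigma^2}.$$
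Finally, the first term of $\Phi$ changes by at most $\delta$. ∎

## E Deferred proofs for Section C.3

### E.1 Proof of Lemma 12

**Truncation.** For $q=0,1,2$, we have $\phi_q(\min\{\tau,H\})\le H^2$ and
$$0\le\mathbb E\big[\phi_q(\tau)-\phi_q(\min\{\tau,H\})\big]\le\sum_{i\ge H}i(1-r)^i\le2H^2e^{-rH}\le2H^2\gamma.\tag{21}$$
On any $2n$ points, the functions $f_{\pi,q,I}$ take at most $3(4Mn)^D\le n^{2D}$ value vectors, because $n\ge16M$. Lemma 16 with $y=9DL$ therefore fails with probability at most $8n^{-7}$. The same holds after multiplying these functions by a fixed weight.

**Experiment 0.** Include all probes of the first $n$ rounds in (2), whether or not they depart in time. The contributions of the rounds are then i.i.d., and their sum has the truncated profile as its mean. In the notation of Lemma 16, we have $B=H^2\gamma/D$ and $v_f\le H^4\gamma/D$. Together with (21), the error is at most
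$$21H^2\sqrt{L\gamma}+27H^2L\gamma+2H^2\gamma\le\Lambda a_0.$$

**Coverage by the list.** Fix $j\ge1$ and $k=M/a_j$, and let $F_\pi(x)=1/(1+c_k(x,g_\pi(x)))$. For $\pi\in\Pi_j$, the choice (3) and the monotonicity of the counts give
$$k\,\widehat{\mathbb E}[F_\pi]\le\widehat{\mathbb E}\Big[\sum_{i=1}^k\frac1{1+c_{i-1}(x,g_{\pi_i}(x))}\Big]=\widehat{\mathbb E}\Big[\sum_{S\in\mathcal C}\sum_{l=1}^{c_k(x,S)}\frac1l\Big]\le M(1+\log k).$$
Hence $\widehat{\mathbb E}[F_\pi]\le2La_j$.

The list depends on the sample, so we apply Lemma 16 to the functions $F_\pi$ for all tuples $(\pi,\pi_1,\dots,\pi_k)\in\Pi^{k+1}$. They are set to zero in rounds without an arrival. They take at most $n^{4Dk}$ value vectors, so the choice $y=11DkL$ gives failure probability at most $8n^{-7}$.

Let $\mu_\pi=\lambda\mathbb E_{x\sim\mathcal D}[F_\pi(x)]$. Since $B=1$ and $v_f\le n\mu_\pi$, we get $\mu_\pi\le\widehat{\mathbb E}[F_\pi]+7\sqrt{\mu_\pi y/n}+3y/n$. Also $y/n=11L\gamma^2/a_j\le11La_j$. It follows that
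$$\mu_\pi\le2\widehat{\mathbb E}[F_\pi]+55y/n\le610La_j\qquad\text{for all }\pi\in\Pi_j.\tag{22}$$

**Experiment $j\ge1$.** Condition on the history at its start. Consider the ideal version of (4), in which every arrival in the middle third of slot $i$ is routed by $\pi_i$ and included. It is a sum of $bk\le n$ independent terms, and its mean is
$$\lambda\,\mathbb E\big[(1-F_\pi(x))\,\phi_q(\min\{\tau_\pi,H\})\,\mathbf 1\{s_\pi(x)\in I\}\big].$$
Its bias is therefore at most $H^2\mu_\pi+2H^2\gamma$.

In Lemma 16 we have $B=H^2/b$ and $v_f\le H^4\mu_\pi/b$, since $c/(1+c)^2\le1/(1+c)$. Using (22) and $D/b=\gamma\le a_j$, the total error for $\pi\in\Pi_j$ is at most
$$\big(610+2+21\sqrt{610}+27\big)H^2La_j\le\Lambda a_j.$$

**The ideal sums are observed.** In experiment 0, the probes form a queue of their own with load at most $\gamma/r\le1-\sigma$. By Lemma 9 and (9), each of its cycles has length at most $b$, except with total probability $3ne^{-\zeta b}\le3n^{-7}$. All probes in (2) then depart in time, so the bound for experiment 0 holds for the actual estimate.

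That bound gives $|\widehat\epsilon_\pi-\epsilon_\pi|\le r^2\epsilon/50$ for all $\pi$. Consequently,
$$0.98\epsilon\le\widehat\epsilon\le1.02\epsilon,\qquad\{\pi:\epsilon_\pi\ge r^2\epsilon/3\}\subseteq\Pi_0\subseteq\{\pi:\epsilon_\pi\ge r^2\epsilon/5\}.\tag{23}$$
Every list member thus has slackness at least $\sigma$. By Lemma 9 again, all cycles of experiment $j\ge1$ have length at most $b$, except with probability $3n^{-7}$. The cycle containing an arrival in a middle third then lies within the same slot. Hence (4) equals its ideal version.

The total failure probability is at most $\big(8(2m+1)+3(m+1)\big)n^{-7}\le n^{-5}$. ∎

### E.2 Proof of Proposition 13

The slackness bound follows from (23). By Lemmas 10(a), 11 and 12, every $\pi\in\Pi_j$ with $0\le j\le m$ satisfies
$$|\Phi(\widehat\nu^{\pi,j})-J(\pi)|\le\frac{1025\Lambda a_j}{r^6\epsilon^2}\le\Delta_j.$$

Fix $\pi^\circ$ with $J(\pi^\circ)\le J^*+\gamma$, and note that $\gamma\le\Delta_j$. By Lemma 10(d) and (23), $\pi^\circ\in\Pi_0$. Suppose $\pi^\circ\in\Pi_j$. Its estimate is at most $J^*+2\Delta_j$, and all estimates on $\Pi_j$ are at least $J^*-\Delta_j$. Thus $\pi^\circ\in\Pi_{j+1}$.

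By (5), any $\pi\in\Pi_{j+1}$ then satisfies
$$J(\pi)\le\Phi(\widehat\nu^{\pi^\circ,j})+4\Delta_j\le J^*+6\Delta_j.$$
Since $\widehat\epsilon\ge0.98\epsilon$, this gives (10). ∎

## F Deferred proofs for Section C.6

### F.1 Proof of Lemma 14

Give each query $x$ a hidden geometric requirement with mean $1/p^*(x)$, shared by the two systems. An attempt with $S$ is independently *effective* with probability $p(x,S)/p^*(x)$. The query departs once its number of effective attempts reaches its requirement. This construction has the correct law.

For $z\in(0,1)$, let $V_z(u)$ be the remaining requirement of the waiting queries with $p^*(x)>z$. Given the observed history, each waiting query has mean remaining requirement $1/p^*(x)$. Hence
$$\mathbb E[Q(u)]=\int_0^1\mathbb E[V_z(u)]\,dz,$$
and the same identity relates $Q^*$ and $V_z^*$.

Service lowers $V_z^*$ by one whenever it is positive, and lowers $V_z$ by at most one. Thus $V_z\ge V_z^*$ in all rounds. For $z<r$, the quantity $V_z$ counts all queries. If the attempt in round $t$ is not effective, then for such $z$,
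$$V_z(t+1)-V_z^*(t+1)=V_z(t)-(V_z^*(t)-1)^+\ge1.$$
This event has probability $\mathbb E[1-p(x_t,S_t)/p^*(x_t)]\ge\mathbb E[p^*(x_t)-p(x_t,S_t)]$. Integrating over $z$ proves the lemma. ∎

### F.2 Proof of Lemma 15

Fix $n$ contexts. If $K=N$, there is only one vector of routes. Otherwise $M\ge N$, and the routes are determined by the signs of at most $nN^2$ linear forms in $\theta$. An arrangement of $p$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom pi\le(2p+1)^d$ faces. So there are at most $(2Mn)^{2d}$ vectors of routes.

Fix one of them. The indicator vectors that accompany it are restrictions of the class
$$(x,S)\mapsto\mathbf 1\Big\{\sum_{j\in S}\exp(x_j^\top\theta)>z\Big\},\qquad(\theta,z)\in\mathbb R^{d+1}.$$
If this class has VC dimension $v$, Sauer's lemma bounds their number by $(n+1)^v\le(2Mn)^v$. We may therefore take $D=2d+v$.

For $K=1$, the class consists of affine halfspaces, so $v\le d+1$. In general, a member is evaluated from the $K$ selected features with $\mathcal O(dK)$ operations, of which $K$ are exponentials. Lemma 17 gives $v=\mathcal O(d^2K^2)$. ∎

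## G Auxiliary lemmas

The first lemma is a standard consequence of symmetrization. We prove it because our samples are not identically distributed.

**Lemma 16.** *Let $Z_1,\dots,Z_k$ be independent. Let $\mathcal F$ be a class of functions into $[0,B]$ that takes at most $G$ value vectors on any $2k$ points. Put $v_f=\sum_i\mathbb E[f(Z_i)^2]$. For $y\ge1$, with probability at least $1-8Ge^{-y}$, every $f\in\mathcal F$ satisfies*
$$\Big|\sum_i\big(f(Z_i)-\mathbb E[f(Z_i)]\big)\Big|\le7\sqrt{v_fy}+3By.$$

*Proof.* Let $Z'$ be an independent copy of the sample. Write $\widehat v_f=\sum_if(Z_i)^2$ and $\widehat v'_f=\sum_if(Z_i')^2$. Swap each pair $(Z_i,Z_i')$ at random and apply Hoeffding's inequality. Except with probability $2Ge^{-y}$, every $f$ satisfies
$$\Big|\sum_i\big(f(Z_i)-f(Z'_i)\big)\Big|\le\sqrt{2y(\widehat v_f+\widehat v'_f)}.$$
For a fixed $f$, Chebyshev's and Markov's inequalities show that, with probability at least $1/2$, the sum $\sum_if(Z'_i)$ is within $2\sqrt{v_f}$ of its mean and $\widehat v'_f\le4v_f$. Conditioning on $Z$, it follows that except with probability $4Ge^{-y}$, every $f$ satisfies
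$$\Big|\sum_i\big(f(Z_i)-\mathbb E[f(Z_i)]\big)\Big|\le2\sqrt{v_f}+\sqrt{2y(\widehat v_f+4v_f)}.\tag{24}$$
Applying (24) to the class $\{f^2:f\in\mathcal F\}$ gives
$$\widehat v_f\le v_f+2B\sqrt{v_f}+B\sqrt{2y(\widehat v_f+4v_f)},$$
and hence $\widehat v_f\le8v_f+4B^2y$. Substituting this in (24) completes the proof. ∎

**Lemma 17** (Anthony and Bartlett, 1999, Theorem 8.14, based on Karpinski and Macintyre, 1997). *Consider a class of binary functions with $p$ real parameters. Suppose it is computed by an algorithm that uses at most $T$ arithmetic operations, comparisons and exponentials, of which at most $q$ are exponentials. Then its VC dimension is at most*
$$\big(p(q+1)\big)^2+11p(q+1)\big(T+\log_2(9p(q+1))\big).$$
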